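# Statistical Inference for Matching Decisions without Random Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for matrix completion in matching markets require the platform to pair agents at random, or to give every pair a non-negligible chance. This paper shows that random *arrival* can replace random *assignment*. In each round, random sets of participants and tasks are served and then paired by an arbitrary rule. The rule may be deterministic, time-varying, unknown to the analyst and strongly correlated with the rewards. We assume that the reward matrix has fixed rank, that the platform does not know the latent features exactly, and that a fraction $O(1/\log^3 d)$ of the $d$ agents is served per round. From $N\gtrsim\log^2 d$ observations per agent, with Gaussian noise of known level $\sigma$, we estimate every entry within $O(\sigma\sqrt{\log d/N})$, including pairs that the rule never forms. We also obtain confidence intervals whose variance is the Cramér–Rao bound. For each entry, this variance is within a constant factor of its value under uniformly random assignment. Neither of the last two assumptions can be dropped.

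## 1 Introduction

A centralized matching platform repeatedly pairs participants with tasks and records the reward of each pair that it forms. To evaluate a different matching, it must predict the rewards of pairs that it has never formed. Duan, Ma, Xia and Xu (2025) treat this as low-rank matrix completion. They prove entrywise error bounds and asymptotic normality when past matchings are uniformly random, or are drawn with known probabilities that are bounded below.

Platforms seldom behave in this way. What is random is usually who turns up.

- (i) *Crowdsourcing.* Workers log on unpredictably, but the platform gives its hardest tasks to its best-rated workers.
- (ii) *Sports officiating.* Availability changes daily, but a scheduling office makes the assignments, with regard to travel and seniority.
- (iii) *Hospitals.* Patients arrive by chance, but triage directs them to physicians.

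Suppose, for example, that $n$ agents are served on each side, and the platform sorts both sides by a score and pairs them in order. Matched agents then have score quantiles within $O(\sqrt{\log d/n})$ of each other. For $n\gg\log d$, almost all pairs have a negligible chance of being observed, and reweighting cannot recover them. This leads to our question: *can the rewards of all matchings be learned and evaluated from the records of a platform that never randomizes?*

The answer is yes, because of the capacity constraints. By chance, any group of agents contains unequal numbers of served participants and served tasks. Every rule must match the surplus outside the group.

Three difficulties stand in the way. First, the surplus is only the square root of the number of arrivals in the group, and the rule can adapt to earlier arrivals. Second, beyond rank one, a connected observation graph does not even ensure identification. Third, information may have to travel along paths of length $\sqrt n$, so a small bias at each step can accumulate.

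### 1.1 Main contribution

*Learning and evaluation under every matching rule.* Theorem 1 gives the entrywise rate $\sigma\sqrt{\log d/N}$ at every fixed rank. Theorem 2 gives a finite-sample normal approximation for linear forms. The number of observations per agent and the condition on the linear form match those that Duan et al. need under uniform assignment. No assignment probabilities are known, estimated or bounded below.

*Connectivity forced by arrivals.* Proposition 2 shows that every rule produces an observation graph whose effective resistances are all $O(1/N)$, as in a random graph, although its spectral gap may vanish. Proposition 3 turns this into a global stability inequality for low-rank matrices.

*Debiasing by imaginary noise.* We add independent imaginary noise to the rewards, solve the least-squares equations over the complex numbers, and take real parts. As the noise is switched on, the solution evolves as a martingale. This prevents the accumulation of bias, with no sample splitting and no first-order loss of efficiency.

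The results have three limitations beyond those shown to be necessary in Section 5. The noise is Gaussian with known variance. The rule may not react to observed rewards. Finally, a candidate solution can be checked by eigenvalue computations, but we give no polynomial-time method for finding one.

### 1.2 Related works

*Matrix completion and inference under random sampling.* Chen et al. (2019) and Xia and Yuan (2021) developed inference under independent sampling. For matchings, the closest works are Duan et al. (2025) and Tang, Chen and Xu (2026). The latter allow unknown sampling distributions, but their guarantees depend on a positive lower bound for every pair's probability.

*Matrix completion under fixed patterns.* Available guarantees use a spectral gap (Bhojanapalli and Jain, 2014), closeness of the pattern to a rank-one matrix (Foucart et al., 2021), or fully observed blocks (Agarwal et al., 2023). An arbitrary matching rule need not provide these. Singer and Cucuringu (2010) and Király, Theran and Tomioka (2015) study identification through rigidity and stress matrices, which motivate our uniqueness criterion. Jochmans and Weidner (2019) relate estimation error to connectivity in additive models. Chen, Xi and Yu (2024) do so for additive and rank-one matrices. Both take the graph as given.

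*Techniques.* The chance surplus underlies the matching theorem of Ajtai, Komlós and Tusnády (1984). Our connectivity problem resembles the cut-matching game of Khandekar, Rao and Vazirani (2009), with cuts drawn by nature. Its proof combines Nash's (1958) heat-kernel argument, Mendelson's (2015) small-ball method, and coarse-graining in the spirit of Fisher, Fröhlich and Spencer (1984). Proposition 3 is analogous to the geometric rigidity estimate of Friesecke, James and Müller (2002). Imaginary noise was used for measurement-error correction by Novick and Stefanski (2002), who average estimating functions over it.

## 2 The Matching Problem

There are $d_1$ participants and $d_2$ tasks, with $d_1\le d_2\le\alpha d_1$. Let $\mathcal V$ be the set of all $d=d_1+d_2$ agents. The reward matrix is $M=UV^\top$, so that $M(i,j)=u_i^\top v_j$ with $u_i,v_j\in\mathbb R^r$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\langle Q,H\rangle=\sum_{i,j}Q(i,j)H(i,j)$.

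**Two-sided random arrival.** In round $t\le T$, a uniformly random set $I_t$ of $n_t$ participants and a uniformly random set $J_t$ of $n_t$ tasks are served. The sizes are fixed, with $1\le n\le n_t\le 2n$. The sets are independent of one another, of the features, and of the platform's prior knowledge. Independent arrivals with a lottery on the longer side have this form, conditionally on the sizes. Put
$$p=n/d,\qquad N=Tp .$$
A typical agent is observed on the order of $N$ times.

**Arbitrary matching rule.** Let $\mathcal K$ denote the platform's prior knowledge, including any private randomness. The matching $X_t$ is a bijection between $I_t$ and $J_t$. It may be any measurable function of $\mathcal K$ and $(I_s,J_s)_{s\le t}$. The analyst knows neither $\mathcal K$ nor this function. The two-sided model of Duan et al. uses a uniformly random bijection.

**Unknown preferences.** We assume that the platform retains some uncertainty about each agent.

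**Assumption 1.** Given $\mathcal K$, the $d$ feature vectors are independent. For some $\tau\in(0,1]$, each feature vector $w$ satisfies $\tau\le|w|\le1$ and $\mathbb E[ww^\top\mid\mathcal K]\succeq\tau I_r$.

The conditional laws may differ between agents and are unknown. For instance, the platform may know each feature up to an independent perturbation of small constant size. When $r=1$, it may know $M$ exactly.

**Observations.** Let $E$ be the multiset of matched pairs, viewed as a bipartite graph on $\mathcal V$. For $e=(i,j)\in E$ we observe
$$Y_e=M(i,j)+\xi_e .$$
The $\xi_e$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of everything else. The level $\sigma\in(0,\bar\sigma]$ is known.

In sums over $e$, the endpoints are always called $i$ and $j$. Sums over neighbors, written $b\sim a$, count multiplicity. For a matrix $H$ and a scalar- or matrix-valued function $f$ on $\mathcal V$, define
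$$\|H\|_E^2=\sum_e|H(i,j)|^2,\qquad \nabla_ef=f_i-f_j,\qquad \mathcal E(f)=\sum_e|\nabla_ef|^2 .$$
We call $\mathcal E(f)$ the energy of $f$.

All constants depend only on $r,\alpha,\tau,\bar\sigma$. Except in Proposition 1, we impose Assumption 1 and
$$N\ge C_1\log^2d,\qquad p\le\frac1{C_1\log^3d},\tag{1}$$
where $C_1$ is large and is chosen after all other constants.

## 3 Learning Matching Rewards

A *configuration* $\theta=(x_i,y_j)$ assigns a vector in $\mathbb C^r$ to each agent. Its reward matrix is $M_\theta(i,j)=x_i^\top y_j$, without complex conjugation. The true configuration is $\theta_0=(u_i,v_j)$, and $\|\theta\|_\infty$ is the largest norm of an agent's vector.

Given data $Z\in\mathbb C^E$, let $\Omega_e=Z_e-x_i^\top y_j$. The normal equations are
$$\sum_{e\ni i}\Omega_ey_j=0\quad\text{for all }i,\qquad \sum_{e\ni j}\Omega_ex_i=0\quad\text{for all }j.\tag{2}$$
For a solution of (2) and functions $f,g:\mathcal V\to\mathbb C$, set
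$$\mathcal B(f,g)=\sum_e\Omega_ef_ig_j\,x_iy_j^\top,\qquad \omega(\theta)=\max_{k,l\le r}\ \sup_{\mathcal E(f),\,\mathcal E(g)\le1}|\mathcal B_{kl}(f,g)| .\tag{3}$$
By (2), $\mathcal B(f,g)=0$ whenever $f$ or $g$ is constant. So $\omega$ is a maximum of $r^2$ spectral norms.

Let $\mathcal A_b$ be the compact set of configurations with $\tau/b\le|x_i|,|y_j|\le b$ and
$$\sum_{i\sim j}|w^\top x_i|^2\ge\tau b^{-2}\deg(j)\,|w|^2\qquad\text{for all tasks }j\text{ and all }w\in\mathbb C^r .$$

**Algorithm 1 (least squares with imaginary noise).**

1. Draw independent $\xi'_e\sim\mathcal N(0,\sigma^2)$ and set $Z_e=Y_e+\mathrm i\,\xi'_e$.
2. Among the solutions of (2) in $\mathcal A_3$, choose $\hat\theta$ minimizing $\omega$.
3. Output $\widehat M=\operatorname{Re}M_{\hat\theta}$, or $0$ if there is no such solution.

**Theorem 1 (matching learning).** For every matching rule, with probability at least $1-2d^{-10}$,
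$$\|\widehat M-M\|_{\max}\le C\sigma\sqrt{\frac{\log d}{N}} .$$
There is also a constant $\delta_0>0$ such that, on the same event, every solution $\theta\in\mathcal A_3$ with $\omega(\theta)\le\delta_0$ has $M_\theta=M_{\hat\theta}$.

For comparison, Proposition 3 of Duan et al. gives $C\sigma\log d/\sqrt N$ for $N\gtrsim\log^2d$, under uniform assignment with $p\asymp1$.

Theorem 1 covers all target matchings at once. In particular, the best matching for $\widehat M$ among any given agents loses at most $2C\sigma\sqrt{\log d/N}$ per pair relative to the best matching for $M$.

**Remark 1.** The motivation for Step 1 is heuristic. With real noise, products of estimation errors can have means of order $\sigma^2/N$, and these could add up along long paths. The noise $\xi_e+\mathrm i\xi'_e$ is rotation invariant, so every nonconstant monomial in it has mean zero.

## 4 Evaluating Matching Decisions

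Fix a real matrix $Q$, such as a single pair, a matching, or a difference of two matchings. The tangent space $\mathbb T_\theta$ consists of the matrices $H(i,j)=\dot x_i^\top y_j+x_i^\top\dot y_j$. Define
$$s_Q(\theta)=\sup\{|\langle Q,H\rangle|:\ H\in\mathbb T_\theta,\ \|H\|_E\le1\},\qquad s_Q=s_Q(\theta_0),\qquad \hat s_Q=s_Q(\hat\theta).$$
Then $\sigma^2s_Q^2$ is the Cramér–Rao bound for $\langle M,Q\rangle$ under the realized matchings. Let $\mathcal P_M$ be the orthogonal projection onto $\mathbb T_{\theta_0}$, and let $\Phi$ be the standard normal distribution function.

**Theorem 2 (matching evaluation).** For every matching rule, the graph and the features have the following properties with probability at least $1-d^{-10}$. For every $Q$ with $\mathcal P_M(Q)\ne0$,
$$c\sqrt{d/N}\;|\mathcal P_M(Q)|\le s_Q\le C\|Q\|_{\ell_1}/\sqrt N.\tag{4}$$
Moreover, conditionally on the graph and the features,
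$$\sup_z\left|\mathbb P\left(\frac{\langle\widehat M-M,Q\rangle}{\sigma\hat s_Q}\le z\right)-\Phi(z)\right|\le C\eta_Q^{2/3}+Cd^{-10},$$
where
$$\eta_Q=\frac{\sigma\log(Nd)}{\sqrt N}+\frac{\sigma\sqrt{\log d}\,\|Q\|_{\ell_1}}{Ns_Q}.$$

By (4), the second term of $\eta_Q$ is at most a constant times
$$\sigma\sqrt{\frac{\log d}{Nd}}\ \frac{\|Q\|_{\ell_1}}{|\mathcal P_M(Q)|}.$$
The nonzero singular values of $M$ have order $d$. This is therefore the order of the corresponding remainder in Theorem 3 of Duan et al.

**Confidence intervals.** If $d\to\infty$ and $\eta_Q\to0$, the interval
$$\langle\widehat M,Q\rangle\pm\Phi^{-1}(1-a/2)\,\sigma\hat s_Q$$
has asymptotic coverage $1-a$.

For a single pair, $|\mathcal P_M(Q)|^2\ge u_i^\top(U^\top U)^{-1}u_i\ge\tau^2/d$, so $s_Q\asymp N^{-1/2}$. The interval is then valid as soon as $N/\log^2d\to\infty$. Its length has the same order under every rule, including uniform assignment.

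## 5 Extension: Advance Schedules and the Limits of Random Arrival

Some platforms see all arrivals before choosing any matching. If $T\ge C_1d$, Theorems 1 and 2 remain true when each $X_t$ depends on the entire arrival sequence. Appendix B.1 proves this as well.

The next result shows why we need the bound on $p$ and the platform's residual uncertainty.

**Proposition 1.** Let $r=2$, $d_1=d_2$ and $n_t=n$. Let the features be independent, with $u_i$ uniform on $\{(1,\pm1)/\sqrt2\}$ and $v_j$ uniform on $\{(1,0),(0,1)\}$. Suppose that either

- (a) the platform knows nothing about the features and $p\log d\ge\log(8N)$; or
- (b) the platform knows $V$ and $2^n\ge8N$.

Then, for large $d$, there is a rule under which every estimator has max-norm error at least $1/\sqrt2$ with probability at least $1/3$. This holds even without noise.

Assumption 1 holds in case (a). So for polylogarithmic $N$, the exponent $3$ in (1) cannot be replaced by any number below $1$.

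## 6 Proof Sketch of Theorems 1 and 2

*Step 1: Arrivals force connectivity.* Whichever bijection the platform chooses,
$$\sum_{e\in X_t}\nabla_ef=\sum_{i\in I_t}f_i-\sum_{j\in J_t}f_j=:\zeta_t(f).\tag{5}$$
The platform has no control over the right side. A multiscale argument makes this bound on $\nabla f$ uniform in $f$. Put
$$\varepsilon=p\log^2d+\frac{\log d}{N},$$
so that $\varepsilon\log d\le2/C_1$.

**Proposition 2.** With probability at least $1-d^{-11}$, all degrees lie in $[N/2,CN]$, all edge multiplicities are at most $C\varepsilon N$, and every function $f$ on $\mathcal V$ has a constant $c_f$ such that
$$N\max_a|f_a-c_f|^2\le C\mathcal E(f),\qquad \max_a\sum_{b\sim a}|f_b-c_f|^2\le C\varepsilon\,\mathcal E(f).\tag{6}$$

*Step 2: Connectivity forces stability.* A *field* assigns a complex $r\times r$ matrix to each agent. A field $\Gamma$ of invertible matrices acts by
$$\Gamma\theta=(\Gamma_i^\top x_i,\ \Gamma_j^{-1}y_j).$$
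Constant fields leave $M_\theta$ unchanged. A field $A$ *represents* the direction $\dot x_i=A_i^\top x_i$, $\dot y_j=-A_jy_j$. The resulting change in rewards is
$$(R_\theta A)(i,j)=x_i^\top(A_i-A_j)y_j .$$
The next proposition says that configurations with similar observed rewards differ by a nearly constant field.

**Proposition 3.** Condition on $\mathcal K$ and on arrivals for which Proposition 2 holds. With probability at least $1-d^{-11}$, we have $\theta_0\in\mathcal A_2$ and $U^\top U,V^\top V\succeq cd\,I_r$. On the same event, the following hold whenever $\|\theta-\theta_0\|_\infty\le c$.

- (a) Every $\theta'\in\mathcal A_3$ equals $\Gamma\theta$ for a field with $|\Gamma_a|,|\Gamma_a^{-1}|\le C$ and $\mathcal E(\Gamma)\le C\|M_{\theta'}-M_\theta\|_E^2$.
- (b) Every direction at $\theta$ is represented by a field with $\mathcal E(A)\le C\|R_\theta A\|_E^2$.

*Step 3: The solution is a martingale.* We realize $Z-M$ as the endpoint of a complex Brownian motion and follow the solution of (2) from $\theta_0$. The solution depends holomorphically on the data, so it has no drift. Part (b) bounds its quadratic variation. Part (a) shows that Algorithm 1 returns its endpoint.

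## Appendix A. Proofs of Main Results

Fix a graph and features for which Propositions 2 and 3 hold. By (6), the graph is connected. For a solution $\theta$ of (2) and any fields $F,F'$, expanding the matrix product gives
$$\Big|\sum_e\Omega_e\,x_i^\top F_iF'_jy_j\Big|\le r^3\omega(\theta)\sqrt{\mathcal E(F)\mathcal E(F')}.\tag{7}$$
For bounded $\theta$ and every pair $(i,j)$,
$$|(R_\theta A-R_{\theta_0}A)(i,j)|\le C\|\theta-\theta_0\|_\infty|A_i-A_j|.\tag{8}$$

Let $\mathcal T=\{\theta:\sum_iu_i(x_i-u_i)^\top=0\}$, and let $\delta_0$ be a small constant. Call $(Z,\theta)$ *regular* if $\theta\in\mathcal T$ solves (2) for the data $Z$, and both $\|\theta-\theta_0\|_\infty$ and $\omega(\theta)$ are at most $\delta_0$.

**Lemma 1.** Near a regular pair, the solution in $\mathcal T$ is a holomorphic function of $Z$. Its derivative in a direction $\dot Z$ is represented by a field $A$, linear in $\dot Z$, such that
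$$\mathcal E(A)+N\max_a|A_a|^2\le C|\dot Z|^2.\tag{9}$$
Moreover, for every field $A'$,
$$\Big|\sum_e(\dot Z-R_\theta A)_e(R_\theta A')_e\Big|\le C\omega(\theta)\sqrt{\mathcal E(A)\mathcal E(A')}.\tag{10}$$

*Proof.* Equations (2) describe the critical points of the polynomial $\sum_e\Omega_e^2$, which is invariant under constant fields. On $\mathcal T$, the matrix $\sum_iu_ix_i^\top=U^\top U$ is invertible. So $\mathcal T$ and the orbits of constant fields have complementary tangent spaces. Critical points of the restriction to $\mathcal T$ therefore solve (2), and the Hessian at such a point annihilates orbit directions.

Suppose that $\dot\theta$ is tangent to $\mathcal T$ and solves the linearized equations for $\dot Z$. Let $A$ be its representative of least energy. This is unique and linear in $\dot\theta$, because the only constant field representing zero is zero.

Pairing the linearized equations with the direction represented by $A'$ gives
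$$\sum_e(\dot Z-R_\theta A)_e(R_\theta A')_e=\sum_e\Omega_e\,x_i^\top(A'_iA_j+A_iA'_j)y_j .$$
Now (7) yields (10).

Take $A'=\bar A$. Since $\theta_0$ is real, (8) gives $\|R_\theta\bar A-\overline{R_\theta A}\|_E\le C\delta_0\sqrt{\mathcal E(A)}$. By Proposition 3(b) and (10),
$$c\,\mathcal E(A)\le\|R_\theta A\|_E^2\le C\delta_0\mathcal E(A)+C|\dot Z|\sqrt{\mathcal E(A)} .$$
For small $\delta_0$, this gives $\mathcal E(A)\le C|\dot Z|^2$.

Tangency to $\mathcal T$ means $\sum_iu_ix_i^\top A_i=0$, that is,
$$U^\top U\,c_A=-\sum_iu_ix_i^\top(A_i-c_A).$$
Hence $|c_A|\le C\max_a|A_a-c_A|$, and (6) gives (9).

Taking $\dot Z=0$ shows that the Hessian on $\mathcal T$ is nonsingular. The holomorphic implicit function theorem completes the proof. ∎

Fix an agent $a_0$. Let $\phi_1,\dots,\phi_{d-1}$ be a real $\mathcal E$-orthonormal basis of the functions vanishing at $a_0$. For fixed $k,l\le r$, let $\mathsf B$ be the matrix of $\mathcal B_{kl}$ in this basis. Regard $\mathsf B$ as a function of $Z$ through Lemma 1, and write $\partial_e=\partial/\partial Z_e$.

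**Lemma 2.** At a regular pair, both $\sum_e(\partial_e\mathsf B)(\partial_e\mathsf B)^*$ and $\sum_e(\partial_e\mathsf B)^*(\partial_e\mathsf B)$ have spectral norm at most $C(1+\max_e|\Omega_e|^2)/N$.

*Proof.* Let $\dot Z$ be a standard Gaussian vector in $\mathbb R^E$. Independently, let $g$ have standard Gaussian coordinates in the basis $(\phi_m)$. The first norm equals
$$\sup_{\mathcal E(f)\le1}\mathbb E|\dot{\mathcal B}_{kl}(f,g)|^2,$$
where dots denote derivatives in the direction $\dot Z$.

Let $h$ be either $g$ or a fixed matrix entry of $A$. By (6) and (9), for all $a\in\mathcal V$ and $w\in\mathbb C^E$,
$$\mathbb E|h_a|^2\le C/N,\qquad \mathbb E\Big|\sum_ew_e\nabla_eh\Big|^2\le C|w|^2.\tag{11}$$

Put $P_e=\Omega_ex_iy_j^\top$. Since $\mathcal B(1,fg)=0$ for every solution,
$$\dot{\mathcal B}(f,g)=\sum_e\dot P_e\,g_j\nabla_ef .$$
Here
$$\dot P_e=\big[\dot\Omega_ex_iy_j^\top+(\nabla_eA)^\top P_e\big]+\big[A_j^\top P_e-P_eA_j^\top\big].$$

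We have $\dot\Omega=\dot Z-R_\theta A$. By (9), the first bracket is a linear map of $\dot Z$ with $\ell_2$ operator norm at most $C(1+\max_e|\Omega_e|)$. Conditioning on $g$, the mean square of its contribution is at most
$$C\big(1+\max_e|\Omega_e|^2\big)\sum_e\mathbb E|g_j|^2\,|\nabla_ef|^2\le C\big(1+\max_e|\Omega_e|^2\big)/N .$$

The second bracket contributes $2r$ terms of the form $\pm\mathcal B_{k'l'}(f,hg)$, where $h$ is an entry of $A$. Since $\omega\le1$, the functional $\mathcal B_{k'l'}(f,\cdot)$ equals $\sum_ew_e\nabla_e(\cdot)$ for some deterministic $w$ with $|w|\le1$. Also
$$\nabla_e(hg)=h_i\nabla_eg+g_j\nabla_eh .$$
The functions $h$ and $g$ are independent. Applying (11) to each, conditionally on the other, bounds the mean square by $C/N$.

For the second norm, use $\dot{\mathcal B}(g,f)=-\sum_e\dot P_e\,g_i\nabla_ef$. Argue in the same way, with brackets $[\dot\Omega_ex_iy_j^\top+P_e(\nabla_eA)^\top]$ and $[A_i^\top P_e-P_eA_i^\top]$. ∎

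### A.1 Proof of Theorem 1

**Existence.** Enlarge the probability space so that $Z=Z_1$, where $Z_s=M|_E+\sigma W_s$. The real and imaginary parts of the coordinates of $W$ are independent standard Brownian motions. For a large constant $C_2$, put
$$\delta_1=C_2\sigma\sqrt{\log d/N},\qquad \delta_2=C_2\sigma\log(Nd)/\sqrt N .$$
By (1), both are smaller than $\delta_0$.

The pair $(Z_0,\theta_0)$ is regular and has $\omega=0$. Continue the solution $\theta_s$ along $Z_s$ by Lemma 1. Stop at time $1$, or earlier when one of the following occurs:

- $\|\theta_s-\theta_0\|_\infty$ reaches $\delta_1$;
- $\omega(\theta_s)$ reaches $\delta_2$;
- $\max_e|W_s(e)|$ reaches $C\sqrt{\log(Nd)}$.

Until then, $(Z_s,\theta_s)$ lies in a compact set of regular pairs. So the continuation exists and is continuous and adapted. Also $\max_e|\Omega_e|\le C\sqrt{\log(Nd)}$.

Locally, $\theta_s$ is a holomorphic function of $Z_s$. Holomorphic functions are harmonic, so Itô's formula has no drift term. Hence every polynomial in $(Z_s,\theta_s)$ is a martingale up to the stopping time.

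By (9), each coordinate of $\theta_s$ has quadratic variation at most $C\sigma^2/N$. By Lemma 2, the Hermitian dilation $\mathsf H_s$ of each matrix $\mathsf B$ satisfies
$$d\langle\mathsf H\rangle_s\preceq\nu I\,ds,\qquad \nu=C\sigma^2\log(Nd)/N .$$
For Hermitian matrices, the second derivative of $\operatorname{tr}e^{H+tK}$ at $t=0$ is at most $\operatorname{tr}(e^HK^2)$. Thus $e^{-\lambda^2\nu s/2}\operatorname{tr}e^{\lambda\mathsf H_s}$ is a supermartingale, and
$$\mathbb P\Big(\sup_s\|\mathsf H_s\|\ge z\Big)\le2d\,e^{-z^2/(2\nu)} .$$

Apply this bound to the $r^2$ matrices $\mathsf B$. Apply its scalar version to the coordinates of $\theta_s$ and to the at most $2Nd$ coordinates of $W_s$. With probability at least $1-d^{-10}$, the process does not stop early. In that case
$$\|\theta_1-\theta_0\|_\infty\le\delta_1,\qquad\omega(\theta_1)\le\delta_2,\qquad\theta_1\in\mathcal A_3 .$$

**Uniqueness.** Write $\theta_1=(x_i,y_j)$, with residuals $\Omega$. Let $\theta'=(x'_i,y'_j)\in\mathcal A_3$ be any solution with $\omega(\theta')\le\delta_0$, and call its residuals $\Omega'$. Put $D=M_{\theta'}-M_{\theta_1}$, and take $\Gamma$ with $\theta'=\Gamma\theta_1$ from Proposition 3(a). Then
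$$D_e=\Omega_e-\Omega'_e=x_i^\top(\Gamma_i\Gamma_j^{-1}-I_r)y_j .$$
Define
$$w_e=x_i^\top(\bar\Gamma_i\bar\Gamma_j^{-1}-I_r)y_j=x_i'^\top\big[(\Gamma_i^{-1}\bar\Gamma_i)(\bar\Gamma_j^{-1}\Gamma_j)-\Gamma_i^{-1}\Gamma_j\big]y'_j .$$
Since $\theta_1$ is within $\delta_0$ of a real configuration, $|w_e-\bar D_e|\le C\delta_0|\nabla_e\Gamma|$.

Every field in the definition of $w_e$ is a Lipschitz function of $\Gamma$, so it has energy at most $C\mathcal E(\Gamma)$. Apply (7) at $\theta_1$ to the first expression for $w_e$, and at $\theta'$ to the second. This gives
$$\Big|\sum_eD_ew_e\Big|\le\Big|\sum_e\Omega_ew_e\Big|+\Big|\sum_e\Omega'_ew_e\Big|\le C\delta_0\mathcal E(\Gamma).$$
Consequently
$$c\,\mathcal E(\Gamma)\le\|D\|_E^2\le C\delta_0\mathcal E(\Gamma).$$
For small $\delta_0$, this forces $\Gamma$ to be constant, so $M_{\theta'}=M_{\theta_1}$.

Finally, $\omega(\hat\theta)\le\omega(\theta_1)\le\delta_0$. Thus $M_{\hat\theta}=M_{\theta_1}$ and $\|\widehat M-M\|_{\max}\le C\delta_1$. ∎

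### A.2 Proof of Theorem 2

**Bounds on $s_Q$.** Let $H\in\mathbb T_{\theta_0}$. Proposition 3(b) and (6) give $\|H\|_{\max}\le C\|H\|_E/\sqrt N$. This proves the upper bound in (4).

For the lower bound, take $H=\mathcal P_M(Q)$ and write it as an orthogonal sum $\dot UV^\top+U\dot V^\top$. Since $U^\top U,V^\top V\succeq cd\,I_r$, we have $|\dot U|^2+|\dot V|^2\le C|H|^2/d$. The degree bound gives $\|H\|_E^2\le CN|H|^2/d$. As $\langle Q,H\rangle=|H|^2$, the lower bound follows.

**Linearization.** There is a real $h\in\mathbb T_{\theta_0}$ with $\|h\|_E=s_Q$ and
$$\langle Q,H\rangle=\sum_eh_eH_e\qquad\text{for all }H\in\mathbb T_{\theta_0}.$$
Write $h=R_{\theta_0}A^Q$ with $\mathcal E(A^Q)\le Cs_Q^2$.

Consider a time $s$ before the stopping time in A.1. Let $|\dot Z|=1$, and let $A$ be given by Lemma 1. By (6), (8) and (9),
$$\langle Q,R_{\theta_s}A\rangle=\sum_eh_e(R_{\theta_0}A)_e+O\big(\delta_1\|Q\|_{\ell_1}/\sqrt N\big).\tag{12}$$
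By (8), and by (10) with $A'=A^Q$,
$$\sum_eh_e(R_{\theta_0}A)_e=\sum_eh_e\dot Z_e+O\big((\delta_1+\delta_2)s_Q\big).$$
It follows that the stopped martingale
$$\langle Q,M_{\theta_s}-M\rangle-\sigma\sum_eh_eW_s(e)$$
has quadratic variation at most $C\sigma^2s_Q^2\eta_Q^2$.

Take real parts. Outside an event of probability $d^{-10}$,
$$\langle\widehat M-M,Q\rangle=\sum_eh_e\xi_e+\varrho,\qquad\mathbb E\varrho^2\le C\sigma^2s_Q^2\eta_Q^2 .$$
The first term is exactly $\mathcal N(0,\sigma^2s_Q^2)$.

**Variance estimation.** Since $\hat\theta$ and $\theta_1$ differ by a constant field, $\hat s_Q=s_Q(\theta_1)$. Represent a maximizer for $s_Q(\theta_1)$ by a field of energy at most $C$. Inequalities (6) and (8) give
$$\hat s_Q\le(1+C\delta_1)s_Q+C\delta_1\|Q\|_{\ell_1}/\sqrt N .$$
The same holds with $s_Q$ and $\hat s_Q$ exchanged. Hence $|\hat s_Q/s_Q-1|\le C\eta_Q$.

By Chebyshev's inequality, $|\varrho|\le\sigma s_Q\eta_Q^{2/3}$ except with probability $C\eta_Q^{2/3}$. The stated bound follows when $\eta_Q$ is small, and is trivial otherwise. ∎

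## Appendix B. Proof of Propositions

We use symmetrization, contraction and the bounded-differences inequality, together with four published results.

- **(H)** A sum sampled without replacement is dominated in convex order by the same sum sampled with replacement (Hoeffding, 1963).
- **(T)** Let $q_k$ be independent positive semidefinite $m\times m$ matrices of norm at most $b$, with $\sum_k\mathbb Eq_k\preceq I$. For $0<z\le1$, we have $\mathbb P(\|\sum_k(q_k-\mathbb Eq_k)\|\ge z)\le2m\,e^{-cz^2/b}$. The expected norm is at most $C(\sqrt{b\log2m}+b\log2m)$ (Tropp, 2012).
- **(S)** Let $\|\cdot\|$ be a seminorm on a Euclidean space, and let $g$ be standard Gaussian. The Euclidean unit ball has a $\gamma$-net for $\|\cdot\|$ of log-cardinality at most $C(\mathbb E\|g\|)^2/\gamma^2$ (dual Sudakov inequality; Ledoux and Talagrand, 1991).
- **(K)** Let $S$ be a countable supremum of sums of independent centered variables bounded by $b$, each sum having variance at most $\nu$. Then $\mathbb P(S\ge\mathbb ES+z)\le\exp\{-z^2/(2\nu+4b\,\mathbb ES+3bz)\}$ (Klein and Rio, 2005).

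### B.1 Proof of Proposition 2

The degrees depend only on the arrivals. The multiplicity of $(i,j)$ is at most the number of rounds that serve both agents, whose mean is at most $CNp$. So the first two claims follow from Chernoff's inequality.

For (6) it suffices to treat real scalar functions. Write $\tilde\zeta_t=\zeta_t-\mathbb E\zeta_t$. If $0\le f\le1$ and $f$ is supported on at most $d/2$ agents, then
$$\mathbb E\zeta_t(f)^2\ge\frac{p|f|^2}{4},\qquad\mathbb E\tilde\zeta_t(f)^4\le C\big(p|f|^2+p^2|f|^4\big),\qquad|\mathbb E\zeta_t(f)|\le Cp\|f\|_1 .\tag{13}$$
To prove the first bound, let $\mu_1,\mu_2$ and $\nu_1,\nu_2$ be the means and variances of $f$ on the two sides. Since $n_t\le d_1/2$,
$$\mathbb E\zeta_t(f)^2\ge\tfrac n2\big[\nu_1+\nu_2+(\mu_1-\mu_2)^2\big].$$
The bracket dominates the variance of $f$ over $\mathcal V$, which is at least $|f|^2/(2d)$. The second bound follows from (H), and the third is immediate.

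**Step 1: Capacities.** For a power of two $s\le d/2$, let $\mathcal F_s$ consist of the functions $f:\mathcal V\to[0,1]$ that equal $1$ on at least $s$ agents and are supported on at most $\min(2s,d/2)$ agents. For a subgraph $H$ with energy $\mathcal E_H$, set
$$\operatorname{cap}_H(s)=\inf_{f\in\mathcal F_s}\mathcal E_H(f).$$

Let $f\ge0$ be supported on at most $d/2$ agents. Let $a_k$ be its $2^k$-th largest value, or zero if $2^k>d$. Put
$$\Delta_k=a_k-a_{k+1},\qquad f^{(k)}=\min\{(f-a_{k+1})_+,\Delta_k\}.$$
Then $f=\sum_kf^{(k)}$, and $f^{(k)}/\Delta_k\in\mathcal F_{2^k}$ whenever $\Delta_k>0$.

On each edge, the increments of the layers have the same sign. Also $\langle f^{(k)},f^{(l)}\rangle\le2^{\min(k,l)+1}\Delta_k\Delta_l$. Therefore, for any index set $\mathcal L$,
$$\sum_k\operatorname{cap}_H(2^k)\Delta_k^2\le\mathcal E_H(f),\qquad\Big|\sum_{k\in\mathcal L}f^{(k)}\Big|^2\le C\sum_{k\in\mathcal L}2^k\Delta_k^2.\tag{14}$$

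**Step 2: Small sets.** Form $m=\lceil\log_2d\rceil$ consecutive batches of $\ell=\lfloor T/m\rfloor$ rounds. By (1), $\ell p\ge cC_1\log d$. Outside an event of probability $d^{-15}$, all degrees within each batch are at most $C\ell p$. For $f\in\mathcal F_s$, Cauchy–Schwarz then gives
$$\mathcal E_{\rm batch}(f)\ge\frac{c}{\ell ps}\Big(\sum_{e\in{\rm batch}}|\nabla_ef|\Big)^2.\tag{15}$$

Let $S\subset\mathcal V$ satisfy $1\le|S|\le\min(2/p,d/2)$. By (13),
$$\mathbb P\big(\zeta_t(1_S)\ne0\big)\ge\frac{(\mathbb E\zeta_t(1_S)^2)^2}{\mathbb E\zeta_t(1_S)^4}\ge cp|S| .$$
By (5), each such round has an edge leaving $S$. So a batch has at least $c\ell p|S|$ edges leaving $S$, except with probability $e^{-c\ell p|S|}\le d^{-20|S|}$.

Take a union bound over sets and batches. Integrating over the level sets of $f$ and applying (15) gives, for $s\le1/p$,
$$\operatorname{cap}_{\rm batch}(s)\ge c\ell ps,\qquad\operatorname{cap}_E(s)\ge cNs.\tag{16}$$

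**Step 3: One batch per scale.** Put $\kappa=c_0\ell$, where the small constant $c_0$ is fixed below. Let $1/p<s\le d/2$ be a power of two, and let $H$ be the graph of the batches used so far. Suppose that
$$\operatorname{cap}_H(s')\ge\kappa\min(1,ps')\qquad\text{for all powers of two }s'<s.$$
We show that adding the next batch gives $\operatorname{cap}(s)\ge\kappa$. By (16), the first batch starts this induction.

Condition on $H$. The arrivals in the next batch are independent of it. We need only treat the class
$$\mathcal F=\{f\in\mathcal F_s:\mathcal E_H(f)<\kappa\}.$$

*Heat kernel.* By (14), every $\varphi\ge0$ supported on fewer than $s$ agents satisfies
$$|\varphi|^2\le C\kappa^{-1}\max\big(|\operatorname{supp}\varphi|,\,1/p\big)\,\mathcal E_H(\varphi).$$
Let $L$ be the Laplacian of $H$. For an agent $a$, let $\varphi_z=e^{-zL}1_{\{a\}}$, which is a probability vector, and let $w(z)=|\varphi_z|^2$.

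The function $(\varphi_z-w/4)_+$ has support smaller than $4/w$, squared norm at least $w/2$, and energy at most $\mathcal E_H(\varphi_z)=-w'/2$. So whenever $w\ge4/s$,
$$w'\le-c\kappa\,w\min(w,p).$$
Considering separately the cases $w(z/2)\ge p$ and $w(z/2)<p$, we obtain
$$w(z)\le\bar w(z):=e^{-c\kappa pz}+\frac{C}{\kappa z}+\frac4s .$$
We may replace $\bar w$ by its minimum with $1$.

*Complexity of $\mathcal F$.* View $\tilde\zeta_t$ as a vector. Let $g=\sum_t\epsilon_t\tilde\zeta_t$, summed over the new batch, with independent random signs $\epsilon_t$. By (H), Bernstein's inequality and $\ell p\ge\log d$,
$$\mathbb E\|e^{-zL}g\|_\infty\le C\sqrt{\ell p\,\bar w(z)\log d}.\tag{17}$$

For $f\in\mathcal F$, the vector $f-e^{-zL}f$ sums to zero and is nonpositive outside the support of $f$. Since $(1-e^{-y})^2\le y$ for $y\ge0$,
$$\|f-e^{-zL}f\|_1\le2\sqrt{2s}\,|f-e^{-zL}f|\le C\sqrt{sz\kappa}.\tag{18}$$
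With $z_k=2^{-k}s/\kappa$, telescoping gives
$$\langle g,f\rangle=\langle e^{-2z_0L}g,f\rangle+\sum_{k\ge0}\langle e^{-z_kL}g,\ f-e^{-z_kL}f\rangle .$$
The bound on $\bar w$ yields
$$\sum_{k\ge0}\sqrt{\kappa z_k\bar w(z_k)}\le C(p^{-1/2}+\log d)\le Cp^{-1/2}.$$
Combining this with (17), (18) and $\|f\|_1\le2s$,
$$\mathbb E\sup_{f\in\mathcal F}\langle g,f\rangle\le C\sqrt{\ell s\log d}.\tag{19}$$
The constant does not depend on $c_0$.

*Small-ball bound.* Put $b=\sqrt{ps}\ge1$. For $f\in\mathcal F_s$, (13) gives $\mathbb E\zeta_t(f)^4\le C(\mathbb E\zeta_t(f)^2)^2$. By the Paley–Zygmund inequality,
$$\mathbb E\min(|\zeta_t(f)|,b)\ge cb .$$

For $\mu\in d^{-1}\mathbb Z\cap[-d,d]$, let $\psi_\mu(z)=\min(|z+\mu|,b)$. Apply symmetrization, contraction, (19) and bounded differences. With probability at least $1-d^{-15}$, for all such $\mu$,
$$\sup_{f\in\mathcal F}\sum_t\big[\mathbb E\psi_\mu(\tilde\zeta_t(f))-\psi_\mu(\tilde\zeta_t(f))\big]\le Cb\ell\sqrt{\frac{\log d}{\ell p}} .$$
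The same argument applies when round $t$ uses the shift $\mu n_t/n$, and we use it in that form. The mean $\mathbb E\zeta_t(f)$ is $n_t$ times a number in $[-1,1]$ that does not depend on $t$. So one grid point approximates all these means within $2/d$.

For large $C_1$, it follows that $\sum_t|\zeta_t(f)|\ge cb\ell$ for every $f\in\mathcal F$. By (5) and (15), $\mathcal E_{\rm batch}(f)\ge c\ell$. This is at least $\kappa$ for small $c_0$, which completes the induction. Hence
$$\operatorname{cap}_E(s)\ge cT/\log d\qquad\text{for }1/p<s\le d/2.\tag{20}$$

*Advance schedules.* Only Step 3 used the fact that the rule cannot see future arrivals. Suppose that $T\ge C_1d$, and fix $S$ with $1/p<|S|\le d/2$. By Paley–Zygmund and Chernoff, at least $cT$ rounds have $|\zeta_t(1_S)|\ge c\sqrt{p|S|}$, except with probability $e^{-cT}$. Take a union bound over the at most $2^d$ sets. Integration over level sets and Cauchy–Schwarz then give (20) for every sequence of bijections.

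**Step 4: Conclusion.** Let $c_f$ be a median of $f$. Apply Step 1 to the positive and negative parts of $f-c_f$. Collect the layers with $2^k\le1/p$ into $h$ and the remaining layers into $g$, so that $f-c_f=h+g$. By (14), (16), (20) and Cauchy–Schwarz,
$$|h|^2\le\frac{C\mathcal E(f)}N,\qquad\|g\|_\infty^2\le\frac{C\mathcal E(f)\log^2d}{T}\le\frac{C\varepsilon\,\mathcal E(f)}{N}.$$
Together with the degree and multiplicity bounds, these prove (6). ∎

### B.2 Proof of Proposition 3

By (T) and the multiplicity bound, with probability at least $1-d^{-15}$,
$$\sum_{i\sim j}u_iu_i^\top\succeq\frac\tau2\deg(j)\,I_r\quad\text{for all }j,\qquad U^\top U,\ V^\top V\succeq cd\,I_r.\tag{21}$$
In particular $\theta_0\in\mathcal A_2$. Steps 1–3 prove (a) at $\theta=\theta_0$, for all $\theta'$ in the larger class $\mathcal A_4$.

**Step 1: Using the participants' features.** Given vectors $a_j\in\mathbb C^r$ on the tasks, define $a_i$ as their average over $j\sim i$. The quadratic forms
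$$a\mapsto\sum_{j\sim i}|u_i^\top(a_j-a_i)|^2$$
are independent over $i$. By (6), each is at most $C\varepsilon\mathcal E(a)$. Their expected sum lies between $\tau\mathcal E(a)$ and $\mathcal E(a)$.

Apply (T) modulo constants. With probability at least $1-d^{-15}$, for all $a$ and all scalars $\chi_i$,
$$\sum_e|\chi_i-u_i^\top a_j|^2\ge\sum_e|u_i^\top(a_j-a_i)|^2\ge\frac\tau2\mathcal E(a).\tag{22}$$
Condition on a matrix $U$ satisfying (22) and its part of (21).

For $X=(x_i)$, let $B_j$ minimize $\sum_{i\sim j}|x_i-B^\top u_i|^2$ over matrices $B$. Let $B_i$ be the average of $B_j$ over $j\sim i$. Put
$$z_e=x_i-B_j^\top u_i,\qquad\mathcal S_j=\sum_{e\ni j}|z_e|^2,\qquad\mathcal S=\sum_j\mathcal S_j .$$
Both $B$ and $z$ are linear in $X$. The vector $x_i-B_i^\top u_i$ is the average of $z_e$ over $e\ni i$. Using also (22) for each column of $B$,
$$\mathcal E(B)+N\sum_i|x_i-B_i^\top u_i|^2\le C\mathcal S.\tag{23}$$

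By (23), (6) and the multiplicity bound, $\sum_{i\sim j}|x_i-c_B^\top u_i|^2\le C\varepsilon\mathcal S$ for every $j$. Pythagoras' theorem and (21) then give
$$\mathcal S_j+N|B_j-c_B|^2\le C\varepsilon\mathcal S.\tag{24}$$
If all $|x_i|\le4$, then also $|B_j|\le C$ and $\mathcal S_j\le CN$.

**Step 2: Using the tasks' features.** Let $\theta'=(x_i,y_j)\in\mathcal A_4$ and $D=M_{\theta'}-M$. We have
$$D_e=z_e^\top y_j+u_i^\top(B_jy_j-v_j),$$
and the two parts are orthogonal over $e\ni j$. Thus
$$\mathcal D_j:=\sum_{e\ni j}|D_e|^2\ge\sum_{e\ni j}|z_e^\top y_j|^2+cN|B_jy_j-v_j|^2.\tag{25}$$
We claim that, with probability at least $1-d^{-15}$,
$$\mathcal S\le C\|D\|_E^2\qquad\text{for all }\theta'\in\mathcal A_4.\tag{26}$$

*A net.* Fix a small constant $\beta$. For $s=N,2N,4N,\dots$ up to $CNd$, let
$$\mathcal X_s=\{X:\max_i|x_i|\le4,\ \mathcal S(X)\le s\}.$$
By (24), each coordinate of $B_j-B_{j'}$ is a linear functional of norm at most $C\sqrt{\varepsilon/N}$ for the Euclidean seminorm $\sqrt{\mathcal S}$.

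Apply (S) to the differences from one fixed task, and discretize that task's matrix separately. The families $(B_j)_j$ arising from $\mathcal X_s$ then have a $\beta^2$-net in the maximum norm, of log-cardinality at most
$$C_\beta\big(1+\varepsilon(s/N)\log d\big).\tag{27}$$

*Quadratic forms.* For a net point $\tilde B$, define quadratic forms in $X$ as follows.

- If $\sigma_{\min}(\tilde B_j)\ge\beta$, put $q_j=|\tilde B_j|^2\sum_{e\ni j}|z_e^\top\tilde B_j^{-1}v_j|^2$.
- Otherwise, choose a unit vector $w_j$ with $|w_j^*\tilde B_j|<\beta$, and put $q_j=|w_j^*v_j|^2\mathcal S_j$.

These forms are independent over $j$. They satisfy $0\le q_j\le C_\beta\mathcal S_j$ and $\mathbb Eq_j\ge\tau\mathcal S_j$.

Suppose that $\tilde B$ is within $\beta^2$ of $B(X)$. Then $|v_j-\tilde B_jy_j|\le|v_j-B_jy_j|+4\beta^2$. In the first case, use
$$z_e^\top\tilde B_j^{-1}v_j=z_e^\top y_j+z_e^\top\tilde B_j^{-1}(v_j-\tilde B_jy_j).$$
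In the second case, use $|w_j^*v_j|\le|v_j-\tilde B_jy_j|+4\beta$. By (25) and $\mathcal S_j\le CN$, both cases give
$$q_j\le C_\beta\mathcal D_j+C\beta^2\mathcal S_j .\tag{28}$$
Fix $\beta$ so that the last coefficient is at most $\tau/4$.

*Concentration.* For a fixed net point, let
$$S=\sup_{X\in\mathcal X_s}\sum_j(\mathbb Eq_j-q_j)(X).$$
By (24) and (T), $\mathbb ES\le Cs\sqrt{\varepsilon\log d}$. On $\mathcal X_s$, each $q_j$ is at most $b=C\min(N,\varepsilon s)$, and the total variance is at most $Cbs$. So (K) gives
$$\mathbb P(S>\tau s/8)\le\exp\{-c\max(s/N,\,1/\varepsilon)\}.$$
Since $\varepsilon\log d\le2/C_1$, this survives a union bound over the nets (27) and over $s$.

At the lowest level $s=N$, the bound $b=C\varepsilon N$ does not use $|x_i|\le4$. There we take the supremum over all $X$ with $\mathcal S\le N$. By homogeneity, the deviation is then at most $\tau\mathcal S/8$ for every $X$.

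For a given $\theta'$, take the least $s\ge\mathcal S$ and a net point that approximates $B(X)$. Then $\sum_jq_j\ge3\tau\mathcal S/4$. Summing (28) proves (26).

**Step 3: Constructing the field.** Define
$$\Gamma_i=B_i+\frac{u_i(x_i-B_i^\top u_i)^\top}{|u_i|^2},\qquad\Gamma_j=B_j+\frac{(v_j-B_jy_j)y_j^*}{|y_j|^2}.$$
These matrices are bounded and satisfy $\Gamma_i^\top u_i=x_i$ and $\Gamma_jy_j=v_j$. By (23), (25) and (26),
$$N\sum_a|\Gamma_a-B_a|^2+\mathcal E(\Gamma)\le C\|D\|_E^2 .$$

It remains to bound the inverses. The function $\rho(B)=(\sqrt\tau/4-\sigma_{\min}(B))_+$ is 1-Lipschitz. Since $\theta'\in\mathcal A_4$, we have $\deg(j)\rho(B_j)^2\le\mathcal S_j$. Passing from $B$ to $\Gamma$, and from tasks to participants along edges, gives
$$N\sum_a\rho(\Gamma_a)^2\le C\|D\|_E^2 .$$
So at most $C\|D\|_E^2/N$ agents have $\sigma_{\min}(\Gamma_a)<\sqrt\tau/8$.

At each of these agents, replace $\Gamma_a$ by a multiple of a unitary matrix that satisfies the same linear constraint. The multiple is bounded above and below, because all feature norms are. Each replacement adds at most $CN$ to the energy.

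Hence there is a constant $\Lambda$ such that every $\theta'\in\mathcal A_4$ equals $\Gamma\theta_0$ with
$$|\Gamma_a|,|\Gamma_a^{-1}|\le\Lambda/2,\qquad\mathcal E(\Gamma)\le C\|M_{\theta'}-M\|_E^2.\tag{29}$$

**Step 4: Moving the base point.** Let $\|\theta-\theta_0\|_\infty\le\delta$ with $\delta$ small. Let $\theta'\in\mathcal A_3$ and $D=M_{\theta'}-M_\theta$.

Among the fields with $\Gamma\theta=\theta'$ and $|\Gamma_a|,|\Gamma_a^{-1}|\le\Lambda$, choose one of least energy. This set is compact. For large $\Lambda$ it is nonempty, since it contains a field of multiples of unitary matrices.

The configuration $\theta''=\Gamma\theta_0$ is within $\Lambda\delta$ of $\theta'$, so it lies in $\mathcal A_4$. On each edge, $M_{\theta''}-M$ differs from $D$ by at most $C\delta|\nabla_e\Gamma|$. By (29), $\theta''=\tilde\Gamma\theta_0$ for a field with bounds $\Lambda/2$ and
$$\mathcal E(\tilde\Gamma)\le C\|D\|_E^2+C\delta^2\mathcal E(\Gamma).$$

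Put $F=\tilde\Gamma-\Gamma$. Then $F_i^\top u_i=0$ and $F_jy''_j=0$. By (21),
$$N|F_j|^2\le C\sum_{i\sim j}|(F_j-F_i)^\top u_i|^2 .$$
Summing over tasks and passing to participants along edges gives $N\sum_a|F_a|^2\le C\mathcal E(F)$.

Write $\theta=(x_i,y_j)$. The field $\tilde\Gamma$ nearly maps $\theta$ to $\theta'$:
$$\tilde\Gamma_i^\top x_i-x'_i=F_i^\top(x_i-u_i),\qquad\tilde\Gamma_jy'_j-y_j=F_j(y'_j-y''_j).$$
Rank-one corrections of size at most $C\delta|F_a|$, as in Step 3, remove these errors. For small $\delta$, the corrected field obeys the bounds $\Lambda$. By minimality,
$$\mathcal E(\Gamma)\le2\mathcal E(\tilde\Gamma)+C\delta^2\mathcal E(F)\le C\|D\|_E^2+C\delta^2\mathcal E(\Gamma).$$
For small $\delta$ this proves (a).

**Step 5: Proof of (b).** Apply (a) to $\theta'=\theta+t\dot\theta$ and let $t\downarrow0$. The resulting fields $\Gamma^t$ have energy $O(t^2)$, so they are within $O(t)$ of constant fields. The vectors $x_i$ span $\mathbb C^r$, and $(\Gamma_i^t)^\top x_i=x_i+O(t)$. Hence $\Gamma^t=I_r+O(t)$.

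Any limit point $A$ of $(\Gamma^t-I_r)/t$ represents $\dot\theta$ and satisfies $\mathcal E(A)\le C\|R_\theta A\|_E^2$. ∎

### B.3 Proof of Proposition 1

Call a task *plain* if $v_j=(1,0)$. Neither rule below depends on $U$. Suppose that participant $i$ is matched only with plain tasks. Then the sign in $u_i$ remains uniform given all the data and $V$. If some task is not plain, its reward with $i$ is $\pm1/\sqrt2$. Any estimator therefore errs by at least $1/\sqrt2$ with conditional probability at least $1/2$.

It suffices to find such a participant with probability at least $3/4-o(1)$.

(a) Form $\lfloor d_2/k\rfloor$ disjoint blocks of $k=\lfloor\frac12\log_2d\rfloor$ tasks, and designate a different participant for each block. Whenever a designated participant and a task in that block are both served, match the participant within the block. Complete the bijection in any fixed way.

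With probability $1-o(1)$, some block contains only plain tasks. Take the first such block. The expected number of rounds in which its participant is matched outside it is at most
$$2N(1-2p)^k\le2Ne^{-p\log d}\le1/4 .$$

(b) Match participant $1$ with a plain task whenever possible. The expected number of rounds in which this participant is served and no plain task is served equals $2N2^{-n}\le1/4$. ∎
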